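# A Sharp Decidability Threshold for Linear Feedback Design from Exact Data and Affine Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Waarde and Camlibel used a matrix Finsler's lemma to show that one linear matrix inequality (LMI) decides whether noise-free input/state data are informative for stabilization. We determine how far this result extends when further linear equations on the system matrices are known a priori. For linear time-invariant dynamic state feedback of unrestricted order, informativity is decidable if there is one input or at most one unidentified parameter. It is undecidable with two inputs and two unidentified parameters. For static state feedback, it is NP-hard already with two inputs and one unidentified parameter, when the prior knowledge is the symmetric part of the state matrix. In that setting, parameterizing all stabilizing gains can require exponentially many LMIs.

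## I. Introduction

Measured data often leave the system that generated them undetermined. Direct data-driven control therefore looks for one controller that works for every system consistent with the measurements. The data are called informative if such a controller exists.

Informativity for stabilization is well understood when nothing else is known about the system. The paper [1] gives a data-based LMI, which [2] proves to be necessary and sufficient for exact data. Noisy data are treated in [3] by a matrix S-lemma. Van Waarde and Camlibel [4] connect the two cases through a matrix Finsler's lemma, later generalized in [5]. They point out that a common Lyapunov function costs nothing for exact data, and they anticipate further applications in which a matrix equality implies a matrix inequality.

The simplest further equalities come from prior knowledge, such as the fact that two entries of the state matrix coincide. Sufficient conditions that combine data and prior knowledge are given in [6], and prior knowledge of stabilizability or controllability is studied in [7]. The closest lower bound is in [8], where informativity for controllability, an analysis property, is shown to be NP-hard under affine prior knowledge.

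Robust control provides related results. Geometric conditions for stabilization under arbitrarily large stochastic or nonlinear perturbations go back to [9]. Simultaneous stabilizability of three plants is "rationally undecidable" [10], which excludes a class of formulas but not algorithms. Static output feedback stabilization is NP-hard [11], [12]. Finally, controller memory can help to stabilize a family of systems even when the state is measured [13], [14], so dynamic controllers must be considered as well.

In this paper we show how far the exact-data result of [4] extends to affine prior knowledge. Let $m$ be the number of inputs, and let $d$ be the dimension of the set of systems consistent with the data and the prior knowledge. All controllers are linear, time-invariant and finite-dimensional.

1. For dynamic state feedback, informativity is undecidable when $m=d=2$. This holds for one fixed model class, with a single sample as the only input to the problem. For another class, the sample is informative exactly when the parameter that it measures is a prime number.
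2. The threshold is sharp: the same problem is decidable if $m=1$ or $d\le1$.
3. For static state feedback and $m=2$, informativity is NP-hard when $d=1$, and complete for the existential theory of the reals when $d=2$. For $d=1$, the set of stabilizing gains can have exponentially many connected components.

The first result builds on Denef's work on Diophantine equations over rational functions [15]. Its model classes are large and constructed for the purpose. In contrast, the NP-hardness result uses a single trajectory and only knowledge of $A_s+A_s^\top$.

*Outline*: Section II recalls the exact-data result and formulates the problem. Section III proves undecidability, and Section IV treats the decidable cases. Static feedback is the subject of Section V.

## II. Recap of stabilization from exact data and problem formulation

### A. Stabilization without prior knowledge

Consider the system
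$$x(t+1)=A_sx(t)+B_su(t),$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and unknown $(A_s,B_s)$. An experiment of length $T$ yields
$$X_-=[x(0)\ \cdots\ x(T-1)],\quad X_+=[x(1)\ \cdots\ x(T)],\quad U_-=[u(0)\ \cdots\ u(T-1)].$$
The systems that explain these data form the set
$$\Sigma=\{(A,B)\mid X_+=AX_-+BU_-\}.$$

**Proposition 1** ([4, Thm. 2]). *There is a $K$ such that $A+BK$ is Schur for all $(A,B)\in\Sigma$ if and only if there are $P>0$, $L$ and $\beta>0$ with*
$$\begin{bmatrix}P-\beta I&0&0&0\\0&-P&-L^\top&0\\0&-L&0&L\\0&0&L^\top&P\end{bmatrix}+\begin{bmatrix}X_+\\-X_-\\-U_-\\0\end{bmatrix}\begin{bmatrix}X_+\\-X_-\\-U_-\\0\end{bmatrix}^\top\ge0 .$$
*In that case $K=LP^{-1}$ is such a gain.*

### B. Stabilization with affine prior knowledge

Suppose that $(A_s,B_s)$ is known to lie in an affine space $\mathcal P$. We put $\Sigma_{\mathcal P}=\Sigma\cap\mathcal P$ and call $d=\dim\Sigma_{\mathcal P}$ the *number of unidentified parameters*. Writing $\zeta^+$ for $\zeta(t+1)$, we consider controllers
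$$\zeta^+=A_c\zeta+B_cx,\qquad u=C_c\zeta+Kx. \tag{1}$$
Their closed-loop matrix is
$$A_{\rm cl}=\begin{bmatrix}A+BK&BC_c\\B_c&A_c\end{bmatrix}.$$

**Definition 1.** Given $\mathcal P$, the data are *informative for dynamic stabilization* if some controller (1), of any finite order, makes $A_{\rm cl}$ Schur for all $(A,B)\in\Sigma_{\mathcal P}$. They are *informative for static stabilization* if the order can be taken to be zero.

In decision problems, the data and the equations of $\mathcal P$ are rational. Controllers may have real entries.

We write transfer matrices in the delay variable $q=z^{-1}$. Let $\mathbb S\subset\mathbb R(q)$ be the principal ideal domain of rational functions without poles in $|q|\le1$. The matrices over $\mathbb S$ are exactly the transfer matrices of systems with a Schur state matrix.

**Lemma 1.** *If all matrices in an affine space are Schur, they have the same characteristic polynomial. Moreover, $M+\theta EF$ is Schur for all $\theta\in\mathbb R$ if and only if $M$ is Schur and $F(I-qM)^{-1}E$ is nilpotent.*

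*Proof.* The coefficients of the characteristic polynomial are bounded polynomial functions on the affine space, so they are constant. The second statement then follows from
$$\det(I-qM-q\theta EF)=\det(I-qM)\det\big(I-\theta qF(I-qM)^{-1}E\big).\qquad\blacksquare$$

Without prior knowledge, the two notions in Definition 1 coincide. To see this, let (1) stabilize all of $\Sigma$, and put $\mathcal K=\operatorname{im}[X_-^\top\ U_-^\top]^\top$. If a row vector $\eta$ annihilates $\mathcal K$, then $[A_s\ B_s]+\theta e\eta$ explains the data for all $e\in\mathbb R^n$ and $\theta\in\mathbb R$. A nilpotent scalar is zero. Hence, by Lemma 1, $\eta$ annihilates $(x,u)$ along the true closed-loop trajectory with $x(0)=e$ and $\zeta(0)=0$.

Every initial state can thus be driven to zero asymptotically within $\mathcal K$. It follows that $\mathcal K=\{(x,K_0x+L_0v)\}$ for some $K_0,L_0$ such that $(A_s+B_sK_0,B_sL_0)$ is stabilizable. This yields a stabilizing gain $K$ whose graph lies in $\mathcal K$. For this gain, $A+BK$ is constant on $\Sigma$.

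### C. Problem formulation

Proposition 1 therefore settles both problems in the absence of prior knowledge. Its proof uses the fact that a stabilizing gain makes $A+BK$ constant on $\Sigma$, which provides a common Lyapunov function. With prior knowledge, only the characteristic polynomial has to be constant. For example, the matrices $\left[\begin{smallmatrix}0&\theta\\0&0\end{smallmatrix}\right]$ are all Schur but have no common quadratic Lyapunov function.

We ask whether another LMI, or indeed any algorithm, can take the place of Proposition 1, and how the answer depends on $m$ and $d$.

## III. Undecidability with two unidentified parameters

A set of integers is *recursively enumerable* if some algorithm lists its elements. Our main result is the following.

**Theorem 1.** *Let $\Omega\subseteq\mathbb Z$ be infinite and recursively enumerable. There exist $n$, matrices $A_0,\dots,A_3\in\mathbb Q^{n\times n}$ and $B\in\mathbb Q^{n\times2}$, and a vector $x_0\in\mathbb Q^n$ such that the following holds for*
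$$\mathcal P=\{(A_0+\kappa A_1+\theta A_2+\mu A_3,\ B)\mid\kappa,\theta,\mu\in\mathbb R\}.$$

1. *The experiment with $T=1$, $x(0)=x_0$ and $u(0)=0$ determines $\kappa$ and leaves $\theta$ and $\mu$ free, with $d=2$.*
2. *Its data are informative for dynamic stabilization if and only if $\kappa\in\Omega$.*

The proof has three steps. We express membership of $\Omega$ by equations over $\mathbb S$, encode these equations in a $2\times2$ matrix, and realize this matrix as a loop gain. The difficulty is that the controller sees every state of the realization and may use all of them.

### A. Equations over stable transfer functions

We need two classical results.

**Proposition 2** (Davis, Putnam, Robinson and Matiyasevich [16]). *For every recursively enumerable $\Omega\subseteq\mathbb Z$ there is an integer polynomial $p$ such that an integer $\kappa$ lies in $\Omega$ if and only if $p(\kappa,k_1,\dots,k_r)=0$ for some integers $k_1,\dots,k_r$.*

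**Proposition 3** (Denef [15]). *There is a finite system of polynomial equations with coefficients in $\mathbb Z[q]$, in $k$ and further unknowns, that is solvable in $\mathbb R(q)$ for a given $k\in\mathbb R(q)$ if and only if $k\in\mathbb Z$.*

For completeness, we give such a system, following Denef's method. Let $f(q)=q^3+q+1$ and consider
$$f(q)\beta^2=f(\alpha),\qquad \alpha=q\beta\gamma,\qquad (q+b)(\gamma-k)=a,$$
$$a^2+b^2+c_1^2+c_2^2=\rho,\qquad k^3+c_3^3=1,\qquad\rho^3+c_4^3=1 .$$
The last two equations say that $k$ and $\rho$ are real constants, because the Fermat cubic has no rational parameterization. The fourth says that $a$ and $b$ are bounded on $\mathbb R$, because nonnegative rational functions are sums of two squares. The third then implies $\gamma(\infty)=k$. Conversely, if $\gamma(\infty)=k$, write $\gamma-k=p_1/p_2$ with $p_2$ monic of odd degree $2i+1$, and take $a=p_1/(1+q^2)^i$ and $b=p_2/(1+q^2)^i-q$.

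The first two equations force $\beta\ne0$. So $(q,s)\mapsto(\alpha,s\beta)$ is a nonconstant odd self-map of the elliptic curve $s^2=f(q)$. This curve has the nonintegral modular invariant $6912/31$, and hence no complex multiplication. The map is therefore multiplication by an integer $j\ne0$, possibly followed by translation by a point of order two, and every such $j$ occurs without translation.

Pulling back $dq/s$ gives $\alpha'=j\beta$, so $\gamma=j\alpha/(q\alpha')$. Without translation, $\alpha$ has a simple pole at infinity and $\gamma(\infty)=j$. With translation, $\alpha(\infty)$ is a root of $f$ and $\gamma(\infty)=\infty$. The system thus defines the nonzero integers, and taking differences gives $\mathbb Z$.

The next lemma passes from rational functions to stable ones.

**Lemma 2.** *Let $\Omega\subseteq\mathbb Z$ be recursively enumerable. There is a system $\mathcal E_\kappa$ in unknowns $y_1,\dots,y_\nu$, consisting of $y_1=\kappa$ and fixed equations of degree at most two over $\mathbb Z[q]$, such that for all $\kappa\in\mathbb R$,*
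$$\mathcal E_\kappa\text{ is solvable in }\mathbb R(q)\ \Longrightarrow\ \kappa\in\Omega\ \Longrightarrow\ \mathcal E_\kappa\text{ is solvable in }\mathbb S .$$

*Proof.* Propositions 2 and 3 give equations over $\mathbb Z[q]$ in $\kappa,\eta_1,\dots,\eta_r$ that have a solution $\eta_i\in\mathbb R(q)$ exactly when $\kappa\in\Omega$. Replace $\eta_i$ by $\eta_i/\eta_0$, clear denominators, and add the equation
$$\eta_0b=a^2-(4+q)$$
with new unknowns $a$ and $b$. As $4+q$ is not a square in $\mathbb R(q)$, this forces $\eta_0\neq0$. The first implication follows.

If $\kappa\in\Omega$, we can take all $\eta_i$ to be polynomials, with $\eta_0\ne0$. Let the real polynomial $a$ interpolate the principal branch of $\sqrt{4+q}$ at the zeros of $\eta_0$ in $|q|\le1$, counted with multiplicity. Then $b\in\mathbb S$, which gives the second implication.

Finally, replace $\kappa$ by an unknown $y_1$, add $y_1=\kappa$, and introduce unknowns for products until all degrees are at most two. ∎

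### B. From equations to a nilpotent matrix

Let $\mathcal E$ be a system of equations of degree at most two in $y_1,\dots,y_\nu$ over $\mathbb R[q]$. Put $y=(1,y_1,\dots,y_\nu)^\top$, with indices starting at zero. Each equation is linear in $Y=yy^\top$. These linear equations in a symmetric matrix $Y$, together with $Y_{00}=1$, form the *linearization* of $\mathcal E$.

Suppose that the linearization is solvable over $\mathbb R(q)$. Gaussian elimination writes its solutions as
$$Y=Y^{(0)}+\sum_{j\ge1}c_jY^{(j)},\tag{2}$$
where the free coordinates $c_j$ are certain entries of $Y$.

Let $\ell=2\nu+2(2\nu+1)\nu^2+1$, and define
$$\ell_i=\ell+i+(2\nu+1)i^2,\qquad\xi=(\theta^{\ell_0},\dots,\theta^{\ell_\nu})^\top .$$
Since $\ell\le\ell_i<3\ell/2$, products of one, two and three entries of $\xi$ have degrees in disjoint ranges. Moreover, $\ell_i+\ell_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$.

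For symmetric $Y$, define the row $R(Y)=[\,\xi^\top Y\xi\ \ {-(Y\xi)_0}\,]$. Let $\delta(q)$ be a common denominator of the matrices in (2), and put
$$N=\delta\begin{bmatrix}[\,0\ \ {-1}\,]\\R(Y^{(0)})\end{bmatrix}.$$
Let $F$ be the $k\times2$ matrix whose rows are $\delta[\,\xi_i\ \ 0\,]$ for $0\le i\le\nu$ and $\delta R(Y^{(j)})$ for $j\ge1$. Both $N$ and $F$ are polynomial in $(\theta,q)$.

**Lemma 3.**

(a) *If $\det(N+QF)=0$ identically in $\theta$ for some $Q\in\mathbb R(q)^{2\times k}$, then $\mathcal E$ is solvable in $\mathbb R(q)$.*

(b) *If $\mathcal E$ is solvable in $\mathbb S$, then $N+QF$ is nilpotent for some $Q\in\mathbb S^{2\times k}$. A constant solution gives a constant $Q$.*

*Proof.* For every $Q$ we have
$$N+QF=\delta\begin{bmatrix}p^\top\xi+\xi^\top Z\xi&-1-(Z\xi)_0\\ \tilde p^\top\xi+\xi^\top Y\xi&-(Y\xi)_0\end{bmatrix}.$$
Here $p$ and $\tilde p$ consist of entries of $Q$, the matrix $Y$ has the form (2), and $Z$ is a combination of the $Y^{(j)}$ with $j\geq1$.

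To prove (a), let $y$ be column $0$ of $Y$. The terms of degree one, two and three in $\xi$ in the determinant must vanish separately. Degree one gives $\tilde p=0$. Degree two then gives $\xi^\top Y\xi=(p^\top\xi)(y^\top\xi)$, that is,
$$2Y=py^\top+yp^\top.$$
Since $y_0=1$, the $(0,0)$ entry gives $p_0=1$, and column $0$ gives $p=y$. Hence $Y=yy^\top$, and $y$ solves $\mathcal E$.

To prove (b), take a solution $y$ and choose $p=y$, $\tilde p=0$, $Z=0$ and $Y=yy^\top$. The nonzero entries of $Q$ are then entries of $yy^\top$. With $\sigma=y^\top\xi$, we obtain the nilpotent matrix $\delta\left[\begin{smallmatrix}\sigma&-1\\ \sigma^2&-\sigma\end{smallmatrix}\right]$. ∎

### C. From a nilpotent matrix to a family of systems

Given polynomial matrices $N$ and $F$ of sizes $2\times2$ and $k\times2$, choose $D\ge1$ and write
$$\Phi=\begin{bmatrix}(1-2q)N\\F\end{bmatrix}=\sum_{i,l=0}^D\Phi_{il}\theta^iq^l,\qquad\Pi=[\,I_2\ \ 0_{2\times k}\,].$$
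We define a system with input $u\in\mathbb R^2$. Its state consists of $a\in\mathbb R^2$, of $g,h\in\mathbb R^{k+2}$, and of $r_{il}\in\mathbb R^2$ for $0\le i\le D$ and $i\le l\le2D$. With $v=u-2a+\Pi h$, the dynamics are
$$\begin{aligned}
a^+&=u,& r_{00}^+&=v,\\
r_{ii}^+&=\theta\,r_{i-1,i-1}\quad(i\ge1),\qquad& r_{il}^+&=r_{i,l-1}\quad(l>i),\\
g^+&=\sum_{i,l=0}^D\Phi_{il}\,r_{i,D+l},& h^+&=\mu g .
\end{aligned}\tag{3}$$
The state matrix is affine in $(\theta,\mu)$, and the input matrix is constant. In terms of transfer functions,
$$v=(1-2q)u+\Pi h,\qquad r_{il}=\theta^iq^{l+1}v,\qquad g=q^{D+2}\Phi v.\tag{4}$$
The zero at $q=1/2$ prevents a stabilizing controller from cancelling the path from $h$ to $v$.

**Lemma 4.**

(a) *If a controller (1) stabilizes (3) for all $(\theta,\mu)\in\mathbb R^2$, then $\det(N+QF)=0$ identically in $\theta$ for some $Q\in\mathbb R(q)^{2\times k}$.*

(b) *If $Q\in\mathbb S^{2\times k}$ makes $N+QF$ nilpotent, then $u=[\,0\ \ Q(q)\,]h$, realized with a Schur state matrix, stabilizes (3) for all $(\theta,\mu)$.*

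*Proof.* Fix a controller and replace the last equation of (3) by $h^+=w$, with an external signal $w$. Then $h=qw$, and in closed loop $v=V_\theta h$ for a rational matrix $V_\theta$. The transfer matrix from $w$ to $g$ is $q^{D+3}\Phi V_\theta$. It is nilpotent exactly when $V_\theta\Phi$ is. By Lemma 1, the controller stabilizes (3) for a given $\theta$ and all $\mu$ if and only if it does so for $\mu=0$ and $V_\theta\Phi$ is nilpotent.

We first prove (b). For $\mu=0$, the closed loop is a cascade of the controller and nilpotent blocks, so it is stable. By (4), $V_\theta=[\,I\ \ (1-2q)Q\,]$. Hence $V_\theta\Phi=(1-2q)(N+QF)$, which is nilpotent.

To prove (a), write the controller as
$$u=C_aa+C_r\begin{bmatrix}r\\g\end{bmatrix}+C_hh,$$
where the three transfer matrices have no pole at $q=0$. By (4), the vector $(r,g)$ equals $R_\theta v$ for a polynomial matrix $R_\theta$ divisible by $q$. Eliminating $u$ and $a=qu$ gives $L_\theta V_\theta=M$, where
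$$L_\theta=I-(1-2q)(I-qC_a)^{-1}C_rR_\theta,\qquad M=\Pi+(1-2q)(I-qC_a)^{-1}C_h .$$
The matrix $M$ does not depend on $\theta$, and
$$\det(M\Phi)=\det L_\theta\,\det(V_\theta\Phi)=0\quad\text{for all }\theta.$$

Partition $M=[\,M_1\ \ M_2\,]$ with $M_1$ of size $2\times2$. We claim that $M_1$ is invertible over $\mathbb R(q)$. The closed loop is stable for $\theta=\mu=0$, so the transfer matrix from $w$ to $u$ has no pole at $q=1/2$. Thus (4) gives $V_0(1/2)=\Pi$, and the first two columns of $V_0$ form an invertible matrix. Also $L_0$ is invertible, since it equals $I$ at $q=0$. This proves the claim, and $Q=(1-2q)^{-1}M_1^{-1}M_2$ has the required property. ∎

*Proof of Theorem 1.* Take $\mathcal E_\kappa$ from Lemma 2. Its linearization has coefficients in $\mathbb Z[q]$, except that $\kappa$ is the right-hand side of $Y_{01}=\kappa$. The linearization is solvable for at least two integers $\kappa$, and hence for all real $\kappa$.

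In (2), we can therefore take $Y^{(0)}$ affine in $\kappa$ and the other matrices independent of $\kappa$, all with coefficients in $\mathbb Q(q)$. We also take $\delta\in\mathbb Q[q]$ independent of $\kappa$. Then (3) has the form stated in the theorem, and $\kappa$ occurs only in the equation for $g^+$.

If $\kappa\in\Omega$, Lemmas 2, 3(b) and 4(b) give a controller that stabilizes (3) for all $(\theta,\mu)$. Conversely, if such a controller exists, Lemmas 4(a), 3(a) and 2 give $\kappa\in\Omega$.

In particular, $A_1\ne0$. Let $x_0$ be a standard basis vector with $A_1x_0\neq0$. It corresponds to a component of some $r_{i,D+l}$. The parameter $\theta$ multiplies only the states $r_{jj}$ with $j<D$, and $\mu$ multiplies only $g$. Hence $x(1)=A_0x_0+\kappa A_1x_0$. The sample determines $\kappa$ and does not constrain $(\theta,\mu)$. Since $A_2$ and $A_3$ are linearly independent, $d=2$. ∎

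**Corollary 1.** *There is a fixed three-dimensional class $\mathcal P$ with $m=2$ for which no algorithm decides informativity for dynamic stabilization, even for rational data with $T=1$ and $d=2$. For informative data, the least order of a stabilizing controller is not bounded by any computable function of the data.*

*Proof.* Take $\Omega$ recursively enumerable but undecidable. The existence of a controller of a given order is a first-order sentence over the reals, which is decidable by Tarski's theorem [17]. A computable bound on the order would therefore decide $\Omega$. ∎

Theorem 1 also excludes LMI tests directly. If the coefficients of a finite system of matrix inequalities are semialgebraic in the data, then the system is feasible on a semialgebraic set of data. No infinite subset of $\mathbb Z$, such as the set of primes, is semialgebraic.

## IV. Decidability with one input or one unidentified parameter

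We now show that neither $m=2$ nor $d=2$ can be lowered.

**Theorem 2.** *Informativity for dynamic stabilization is decidable on the instances with $m=1$, and on the instances with $d\le1$.*

For $d=1$, we will have to make a matrix nilpotent by feedback over $\mathbb S$. This is always possible for reachable pairs, by pole assignment over principal ideal domains [18], [19]. Our pairs can lose reachability at points of the unit disc. The next lemma adapts the classical deflation argument to this case, and shows that a congruence of explicit order suffices. Define $\omega_1=1$ and $\omega_r=r(\omega_{r-1}+1)$.

**Lemma 5.** *Let $G\in\mathbb S^{r\times r}$, $H\in\mathbb S^{r\times m}$ and $0\ne\delta\in\mathbb S$ satisfy*
$$\delta\,\mathbb S^r\subseteq\sum_{j\ge0}G^jH\,\mathbb S^m.\tag{5}$$
*Then $G+HQ$ is nilpotent for some $Q\in\mathbb S^{m\times r}$ if and only if*
$$\det(\lambda I-G-HQ)\equiv\lambda^r\pmod{\delta^{\omega_r}}\tag{6}$$
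*holds coefficientwise for some $Q\in\mathbb S^{m\times r}$.*

*Proof.* Only the "if" part needs proof. Feedback preserves (5), so we may assume that (6) holds with $Q=0$. We use induction on $r$. For $r=1$, we have $G\in\delta\mathbb S\subseteq H\mathbb S^m$, as required.

For $r>1$, put $\varepsilon=\delta^{\omega_{r-1}}$ and
$$\mathcal V=\{v\in\mathbb S^r\mid Gv\in\varepsilon H\mathbb S^m\}.$$
We claim that for every prime $p$ of $\mathbb S$, the module $\mathcal V$ contains a vector that is nonzero modulo $p$. By (5), for each $y\in\mathbb S^r$ there are $a$ and $b$ with
$$\delta y=Ga+Hb.\tag{7}$$
There are three cases.

- *$p\mid\delta$.* By (6), $(\delta\varepsilon)^r$ divides $\det G$. So $\delta\varepsilon$ divides the last diagonal entry of the Smith form of $G$. Hence $Gv_0=\delta\varepsilon y$ for some $y$ and some $v_0\not\equiv0 \pmod p$. Take $v=v_0-\varepsilon a$, with $a$ from (7). Then $Gv=\varepsilon Hb$ and $v\equiv v_0\pmod p$.
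- *$p\nmid\delta$ and $p\mid\det G$.* Choose $v_0\not\equiv0\pmod p$ with $Gv_0=py$. Take $v=\varepsilon(\delta v_0-pa)$, with $a$ from (7). Then $Gv=\varepsilon pHb$ and $v\not\equiv0\pmod p$.
- *$p\nmid\delta$ and $p\nmid\det G$.* By (5), there is a $b$ with $Hb\not\equiv0\pmod p$. Take $v=\varepsilon\operatorname{adj}(G)Hb$.

This proves the claim. It follows that the first invariant factor of $\mathcal V\subseteq\mathbb S^r$ is a unit. So $\mathcal V$ contains the first vector $v$ of a basis of $\mathbb S^r$.

Write $Gv=\varepsilon Hb$, choose a row $c$ over $\mathbb S$ with $cv=1$, and put $G'=G-\varepsilon Hbc$. In this basis,
$$G'=\begin{bmatrix}0&*\\0&\bar G\end{bmatrix},\qquad H=\begin{bmatrix}*\\ \bar H\end{bmatrix}.$$
The quotient pair $(\bar G,\bar H)$ satisfies (5) with the same $\delta$. Since $G'\equiv G\pmod\varepsilon$, the characteristic polynomial of $\bar G$ is $\lambda^{r-1}$ modulo $\varepsilon$. By induction, some $\bar G+\bar H\bar Q$ is nilpotent. Then so is $G'+H[\,0\ \ \bar Q\,]$. ∎

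*Proof of Theorem 2.* First let $d\le1$, and write
$$\Sigma_{\mathcal P}=\{(A_0+\theta A_1,B_0+\theta B_1)\mid\theta\in\mathbb R\}$$
with rational matrices. If $(A_0,B_0)$ is not stabilizable, the data are not informative. Otherwise, after a preliminary rational feedback, we may assume that $A_0$ is Schur.

Consider $x^+=A_0x+B_0u+w$. Under any stabilizing controller, $u=qQw$ for some $Q\in\mathbb S^{m\times n}$. Every such $Q$ occurs, as in the Youla parameterization: the controller $u=Q(q)(x-\hat x)$ with $\hat x^+=A_0x+B_0u$ is stabilizing and gives $x-\hat x=qw$. The transfer matrix from $w$ to $A_1x+B_1u$ is $q(G+HQ)$, where
$$G=A_1(I-qA_0)^{-1},\qquad H=B_1+qGB_0 .$$
By Lemma 1, the data are informative if and only if $G+HQ$ is nilpotent for some $Q$ over $\mathbb S$. After multiplication by the unit $\det(I-qA_0)$, we may take $G$ and $H$ over $\mathbb Q[q]$.

A Hermite form of the controllability matrix of $(G,H)$ gives a unimodular change of basis after which
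$$G=\begin{bmatrix}G_{11}&G_{12}\\0&G_{22}\end{bmatrix},\qquad H=\begin{bmatrix}H_1\\0\end{bmatrix},$$
where $(G_{11},H_1)$ is controllable over $\mathbb Q(q)$ and has dimension $r$. The block $G_{22}$ must be nilpotent, and this can be checked. If $r>0$, it remains to treat $(G_{11},H_1)$.

Take a nonzero maximal minor of the controllability matrix of this pair. Let $\delta$ be the monic factor of the minor that contains its zeros in $|q|\le1$. The other factor is a unit of $\mathbb S$, so (5) holds. The coefficients of $\delta$ are computable real algebraic numbers.

Condition (6) depends only on $Q$ modulo $\delta^{\omega_r}$, and $\mathbb S/(\delta^{\omega_r})=\mathbb R[q]/(\delta^{\omega_r})$ is finite-dimensional. Thus (6) is a finite system of polynomial equations in finitely many real unknowns. Its solvability is decidable [17], and Lemma 5 completes this case.

Next let $m=1$. If (1) has transfer matrix $C(q)$, then $\det(I-qA_{\rm cl})=c\,\varphi_{A,B}$, where
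$$c=\det(I-qA_c)\,[\,1\ \ C(q)\,],\qquad\varphi_{A,B}=\begin{bmatrix}\det(I-qA)\\-q\operatorname{adj}(I-qA)B\end{bmatrix}.$$
The row $c$ is polynomial, and its first entry equals $1$ at $q=0$. Every such row arises from a controller in observer form.

Now let $c$ range over all polynomial rows for which $c\,\varphi_{A,B}$ is independent of $(A,B)\in\Sigma_{\mathcal P}$. The resulting polynomials form an ideal of $\mathbb R[q]$. To compute it, expand $\varphi_{A,B}$ in rational affine coordinates on $\Sigma_{\mathcal P}$. The admissible rows $c$ form the left kernel of the coefficients of the nonconstant monomials. A Hermite form therefore yields a generator $\gamma\in\mathbb Q[q]$ of the ideal.

If the data are informative, Lemma 1 shows that $\gamma$ has no zero in $|q|\le1$. Conversely, suppose that $\gamma$ has no such zero, and let $c\,\varphi_{A,B}=\gamma$ on $\Sigma_{\mathcal P}$. The first entry of $c(0)$ is $\gamma(0)\neq0$, so $c/\gamma(0)$ defines a stabilizing controller. The zeros of $\gamma$ thus decide informativity. ∎

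## V. Stabilization by static state feedback

We return to static gains, the controllers used in [4]. Informativity is now decidable by Tarski's theorem, but one unidentified parameter already makes it hard.

### A. One unidentified parameter

**Theorem 3.** *Consider instances with $m=2$, $T=n$ and $d=1$, in which the prior knowledge is the value of $A_s+A_s^\top$.*

1. *Deciding informativity for static stabilization is NP-hard.*
2. *For infinitely many $n$, there is an instance for which the gains that stabilize all of $\Sigma_{\mathcal P}$ form a set with at least $2^{n/2}$ connected components.*

A continuous formula such as $K=LP^{-1}$ maps the feasible set of an LMI to a connected set. For these instances, at least $2^{n/2}$ such LMIs are therefore needed to parameterize exactly the stabilizing gains, whatever their sizes. This conclusion needs no complexity assumption. Related topological obstructions for other control problems appear in [20], [21].

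We reduce from the following subset sum problem. Given distinct positive integers $a_1,\dots,a_h$ and positive integers $k\le h$ and $\tau$, do some $k$ of the $a_i$ sum to $\tau$? This problem is NP-complete, by the standard reduction from exact cover by 3-sets [22]. Numbers are encoded in binary, and we do not claim strong NP-hardness. As in hardness proofs for Reed–Solomon decoding [23], the subset sum will appear as the sum of the roots of a polynomial.

Put $n=h+k+2$ and $\mathcal M=\{h+1,\dots,n\}$. Let $\eta=(n+3)^{-5n}$ and $\varepsilon=\eta/(\tau+\sum_ia_i)$. Define
$$s_i=2+\varepsilon a_i\ \ (i\le h),\qquad s_{h+j}=3+j\ \ (1\le j\le k+2),$$
$$\lambda_i=s_i^2,\qquad c=2k+\varepsilon\tau+\sum_{i\in\mathcal M}s_i,\qquad f_i=[\,1\ \ \ s_i(s_i-c)\,].$$
Call $\mathcal I\subseteq\{1,\dots,n\}$ *admissible* if $\mathcal M\subseteq\mathcal I$ and $\sum_{i\in\mathcal I}s_i=c$. By the choice of $\varepsilon$, the admissible sets are exactly the unions of $\mathcal M$ with a solution of the subset sum problem. In particular, they all have $2k+2$ elements.

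Let $\Lambda=\operatorname{diag}(\lambda_i)$. Define $B,E\in\mathbb Q^{n\times2}$ by their rows
$$b_i=f_i,\quad e_i=0\quad(i\le h),\qquad\qquad b_i=[\,0\ \ 1\,],\quad e_i=-\gamma_if_i\quad(i\in\mathcal M),$$
where
$$\gamma_i=\frac{(\lambda_i-20)(\lambda_i-4)^{h-k}}{\lambda_i^{\,n}}\left(\frac{(s_i+2)^k\prod_{j\in\mathcal M}(s_i+s_j)}{2cs_i}\right)^2\ne0 .$$
Let $\mathcal G$ be the set of gains $K$ such that $\Lambda+(B+\theta E)K$ is Schur for all $\theta\in\mathbb R$. For $K\in\mathcal G$, put
$$\mathcal I(K)=\{i\mid K(\lambda_iI-\Lambda-BK)^{-1}E\neq0\}.$$

**Lemma 6.** *A set is admissible if and only if it equals $\mathcal I(K)$ for some $K\in\mathcal G$.*

*Proof.* To prove the "if" part, let $K\in\mathcal G$ and put
$$\chi=\det(zI-\Lambda-BK),\qquad W=K\operatorname{adj}(zI-\Lambda-BK)E.$$
We have $(zI-\Lambda)\operatorname{adj}(zI-\Lambda-BK)E=\chi E+BW$. Evaluating row $i$ at $\lambda_i$ gives
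$$b_iW(\lambda_i)=-\chi(\lambda_i)e_i.\tag{8}$$
Here $\chi(\lambda_i)>0$, because $\chi$ is monic and Schur and $\lambda_i>1$. Thus $W\ne0$. By Lemma 1, $W$ is nilpotent, so
$$W=g\begin{bmatrix}\alpha\\ \beta\end{bmatrix}[\,\beta\ \ {-\alpha}\,]\tag{9}$$
for real polynomials $g,\alpha,\beta$ with $\alpha$ and $\beta$ coprime. With $\ell=\max(\deg\alpha,\deg\beta)$, we have $\deg g\le n-1-2\ell$.

Define
$$\pi(s)=\alpha(s^2)+s(s-c)\beta(s^2),\tag{10}$$
and let $\mathcal I=\{i\mid\pi(s_i)=0\}$. Separating even and odd parts shows that $\pi\ne0$. Hence $|\mathcal I|\le\deg\pi\le2\ell+2$.

For $i\in\mathcal M$, equation (8) gives $\pi(s_i)=0$ and $g(\lambda_i)\beta(\lambda_i)^2=\chi(\lambda_i)\gamma_i$. So $\mathcal M\subseteq\mathcal I$ and $g(16)<0<g(25)$. For $i\notin\mathcal I$, equation (8) gives $g(\lambda_i)=0$. No $\lambda_i$ lies in $(16,25)$, and therefore
$$n-|\mathcal I|+1\le\deg g\le n-1-2\ell .$$
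It follows that $|\mathcal I|=2\ell+2$, and that we have found all zeros of $\pi$ and $g$. By (10), the zeros of $\pi$ sum to $c$, so $\mathcal I$ is admissible. Moreover, $W(\lambda_i)=0$ exactly when $i\notin\mathcal I$, so $\mathcal I=\mathcal I(K)$.

To prove the "only if" part, let $\mathcal I$ be admissible. We first construct $W$ and $\chi$, and then realize them by a gain.

The zeros of $\pi(s)=\prod_{i\in\mathcal I}(s-s_i)$ sum to $c$. Hence $\pi$ has the form (10), with $\beta$ monic of degree $k$ and $\deg\alpha\le k$. These two polynomials are coprime, because $\pi(s)$ and $\pi(-s)$ have no common zero. For $i\in\mathcal I$, evaluation at $\pm s_i$ gives
$$\beta(\lambda_i)=\frac{\prod_{j\in\mathcal I}(s_i+s_j)}{2cs_i}\ne0,\qquad[\,\beta(\lambda_i)\ \ {-\alpha(\lambda_i)}\,]=\beta(\lambda_i)f_i.\tag{11}$$
Put $g=(z-20)\prod_{j\notin\mathcal I}(z-\lambda_j)$ and define $W$ by (9). Then $\deg W<n$. For $i\in\mathcal M$, we have $g(\lambda_i)\beta(\lambda_i)^2=\gamma_i\lambda_i^n\rho_i$, where
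$$\rho_i=\prod_{j\notin\mathcal I}\frac{\lambda_i-\lambda_j}{\lambda_i-4}\prod_{j\in\mathcal I\setminus\mathcal M}\Big(\frac{s_i+s_j}{s_i+2}\Big)^2.$$
Counting the squares twice, this is a product of $h+k<n$ factors, each within $\eta$ of $1$. So $|\rho_i-1|\le2n\eta$.

Let $L_i$ be the Lagrange polynomials for the integer nodes $\lambda_i$, $i\in\mathcal M$, and put
$$\chi(z)=z^n+\sum_{i\in\mathcal M}\lambda_i^n(\rho_i-1)L_i(z).$$
On $|z|=1$, both $\lambda_i^n$ and $|L_i(z)|$ are at most $(n+3)^{2n}$. Hence $|\chi(z)-z^n|\le2n^2(n+3)^{-n}<1$ there, and $\chi$ is Schur by Rouché's theorem. By construction, (8) holds for all $i$.

To obtain the gain, we use a shift realization in the manner of Fuhrmann [24]. The real vector space
$$\mathcal W=\{p\in\mathbb R[z]^2\mid\deg p<n,\ \ \chi\text{ divides }[\,\beta\ \ {-\alpha}\,]p\}$$
has dimension at least $n$. Define $\Gamma:\mathcal W\to\mathbb R^n$ by $(\Gamma p)_i=-b_ip(\lambda_i)/\chi(\lambda_i)$.

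Suppose that $\Gamma p=0$. The polynomial $[\,\beta\ \ {-\alpha}\,]p/\chi$ has degree less than $k$. By (11), it vanishes at the $k$ points $\lambda_i$ with $i\in\mathcal I\setminus\mathcal M$, so it is zero. Hence $p=\sigma[\,\alpha\ \ \beta\,]^\top$ for a polynomial $\sigma$ with $\deg\sigma<n-k$. At each of the other $n-k$ points $\lambda_i$, the number $b_i[\,\alpha\ \ \beta\,]^\top$ is nonzero: it equals $\beta(\lambda_i)$ for $i\in\mathcal M$, and $\pi(s_i)$ for $i\notin\mathcal I$. Thus $\sigma=0$, and $\Gamma$ is bijective.

Let $[p]$ denote the coefficient of $z^{n-1}$ in $p$, and define $K$ by $K\Gamma p=[p]$. The map $Sp=zp-\chi[p]$ leaves $\mathcal W$ invariant and satisfies $\chi(S)=0$. Direct substitution gives $\Gamma S=(\Lambda+BK)\Gamma$, so $\Lambda+BK$ is Schur. The expansion $p/\chi=\sum_{j\ge0}[S^jp]z^{-j-1}$ gives
$$K(zI-\Lambda-BK)^{-1}\Gamma p=p/\chi.$$
The columns of $W$ lie in $\mathcal W$, and $\Gamma W=E$ by (8). Therefore $K(zI-\Lambda-BK)^{-1}E=W/\chi$, which is nilpotent. Lemma 1 gives $K\in\mathcal G$, and the choice of $g$ gives $\mathcal I(K)=\mathcal I$. ∎

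*Proof of Theorem 3.* Let $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $C=JE^\top$. Since $c>9$, the rows $f_{h+1}$ and $f_{h+2}$ are independent, so $E$ and $C$ have rank two. Take $(A_s,B_s)=(\Lambda+BC,B)$ and the trajectory
$$x(t)=(\lambda_1^t,\dots,\lambda_n^t)^\top,\qquad u(t)=-Cx(t),$$
with $T=n$. This instance can be computed in polynomial time.

The matrix $X_-$ is an invertible Vandermonde matrix. So $\Sigma$ consists of the pairs $(A_s+\Xi C,B+\Xi)$ with $\Xi\in\mathbb R^{n\times2}$. The prior knowledge says that $\Xi C$ is skew-symmetric. In that case $\operatorname{im}\Xi=\operatorname{im}\Xi C\subseteq\operatorname{im}E$, so $\Xi=EM$ with $MJ$ skew-symmetric. This means that $M=\theta I$. Hence
$$\Sigma_{\mathcal P}=\{(\Lambda+(B+\theta E)C,\ B+\theta E)\mid\theta\in\mathbb R\},$$
and the set of stabilizing gains is $\mathcal G-C$. Statement 1) now follows from Lemma 6.

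For statement 2), note that $\mathcal I(K')\supseteq\mathcal I(K)$ when $K'\in\mathcal G$ is close to $K\in\mathcal G$. All admissible sets have the same size, so $\mathcal I(K)$ is locally constant on $\mathcal G$. By Lemma 6, $\mathcal G$ has at least as many components as there are admissible sets.

Take $h=2k$ and $a_i=i$, so that $n=3k+2$. The sums of $k$ of these numbers take $k^2+1$ values. Some $\tau$ therefore has at least $\binom{2k}{k}/(k^2+1)$ solutions, and this exceeds $2^{n/2}$ for large $k$. ∎

### B. Two unidentified parameters

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. Real solvability of systems of quadratic equations with integer coefficients is complete for this class [25].

**Theorem 4.** *On instances with $m=d=2$ and general affine prior knowledge, informativity for static stabilization is $\exists\mathbb R$-complete.*

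*Proof.* For hardness, apply the construction of Section III-B to a quadratic system $\mathcal E$ with integer coefficients. If its linearization is unsolvable, take $N=I$ and $F=0$ instead. Since $D=O(\nu^3)$, the family (3) can be computed in polynomial time. Take this family as $\mathcal P$, with the zero trajectory as data.

A real solution of $\mathcal E$ gives a static gain by Lemmas 3(b) and 4(b). Conversely, a stabilizing gain gives a solution in $\mathbb R(q)$ by Lemmas 4(a) and 3(a). Evaluating it at a real point that is not a pole gives a real solution.

For membership, Lemma 1 shows that $K$ is stabilizing exactly when one closed-loop matrix is Schur and the traces of $(A+BK)^j$, $1\le j\le n$, are constant on $\Sigma_{\mathcal P}$. These traces have degree at most $n$ in the two parameters, so it suffices to compare them on an $(n+1)\times(n+1)$ grid. With auxiliary variables for the matrix powers and for a factored solution of a Lyapunov equation, this is an existential sentence of polynomial size. ∎
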